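# PAC-Bayes & Exact Margin Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two results are proved, under an assumption on the unlabeled data alone. The assumption holds for kernel classifiers on a high dimensional sphere, for linear images of independent features, and for mixtures of $o(m)$ such distributions, where $m$ is the sample size. The labels are arbitrary.

(1) Every linear classifier has true error at most $\hat e_\gamma+1/(\gamma^2m)+o(1)$, where $\hat e_\gamma$ is its rate of margin errors at $\gamma$. There is no square root term and no logarithm, and both constants are 1. Without an assumption the square root and the logarithm are unavoidable.

(2) The true margin distribution of every $w$ lies within (truncated) quadratic transport distance $\|w\|/\sqrt m+o(1)$ of its training margin distribution. Every pair of distributions at that distance occurs. This determines exactly what a margin distribution implies about future performance.

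The proof uses a Gaussian PAC-Bayes posterior with very large variance. It shows that the weight space splits into $e^{o(m)}$ pieces, on each of which the data behave like Gaussian data.

## 1 Introduction

Langford and Shawe-Taylor [1] derived margin bounds by adding Gaussian noise to a weight vector and applying the PAC-Bayes bound. They obtained two bounds for the original classifier. One doubles the training error, and the other pays a larger complexity term. They asked for a natural theorem which is good in both regimes, and for lower bounds showing that nothing better is possible.

For worst case distributions the answer is now known up to a constant $C$. Following [2] and [3], Larsen and Schalburg [4] proved that the true error is at most

$$\hat e_\gamma+C\left(\sqrt{\frac{\hat e_\gamma\ln(2/\hat e_\gamma)}{\gamma^2m}}+\frac{\ln(2\gamma^2m)}{\gamma^2m}\right)\tag{1}$$

apart from confidence terms, matching the lower bound of [3]. For error rates such as 5% or 20%, however, $\gamma^2m$ is itself a constant, and a bound up to constants says little. We give an exact answer in this regime for a broad class of distributions. It has a different form from (1).

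Earlier exact results in this regime come in two kinds.

1. Those for Gaussian data. Zhou, Koehler, Sur, Sutherland and Srebro [5] bound the true Moreau envelope of a loss by its training value. Montanari and Zhou [6] bound the transport distance between empirical and true projections. Both use Gordon's theorem [7], and both take labels which depend on a few projections of the input. These are the closest results to ours, and the form of Theorem 3.1 is due to them.
2. Universality theorems, which transfer Gaussian results to other data. These assume independent entries [8], or assume that the margins of each admissible weight vector are nearly Gaussian ([9], or [10] within each cluster).

A margin bound must hold for *every* weight vector, and then the last assumption fails. It fails on the Boolean cube when $w$ is a coordinate vector. Gaussian equivalence also fails for kernel features, where a conditional version is known for a particular random feature model [11]. Bartl and Mendelson [12] treat all directions under moment assumptions, obtaining transport distance of order $(N/m)^{1/4}$ in dimension $N$ with unspecified constants.

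Our contribution is to remove the Gaussian assumption with no loss in the bound, no condition on the labels, and no condition on the dimension. The main new step is an inverse theorem: a vector with non-Gaussian margins must correlate with one of only $e^{o(m)}$ fixed directions.

We state the margin bound first and then the full result. The inverse theorem follows, and the last section puts the proof together.

## 2 Fine Grain Implies an Exact Margin Bound

### 2.1 Notation and theorem

Examples $(x,y)$ are drawn independently from $D$, with $x\in\mathbb R^N$, $\|x\|\le1$ and $y\in\{-1,+1\}$. The dimension $N$ is arbitrary. We replace $x$ by $yx$ throughout, so the margin of $w$ is $w\cdot x$. Let $\hat{\mathbb E}$ be the average over the sample $S=(x_1,\dots,x_m)$, and put

$$e(w)=\Pr_D(w\cdot x\le0),\qquad \hat e_\gamma(w)=\hat{\mathbb E}\,1[w\cdot x<\gamma].$$

A *clustering* is any random variable $J\in\{1,\dots,k\}$ jointly distributed with $x$. Let $P_F$ be the orthogonal projection onto a subspace $F$. The *grain* of $D$ at sample size $m$ is

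$$\kappa_m(D)=\inf_{J,V}\left\{\frac{k+\dim V}{m}+\sup_{F\perp V,\ \dim F\le m}\mathbb E\Big|\,\|P_Fx\|^2-\mathbb E\big[\|P_Fx\|^2\mid J\big]\Big|\right\},$$

where the infimum is over all clusterings $J$ and subspaces $V$.

Small grain means that, apart from a few directions and a few clusters, no subspace of dimension $m$ can tell examples apart by their lengths. The definition is unchanged by $x\mapsto yx$, so it does not involve the labels. Note that $\kappa_m(D)\ge1/m$.

**Theorem 2.1** *For all $\epsilon,\delta>0$ there is $\kappa_0>0$ such that the following holds whenever $\kappa_m(D)\le\kappa_0$. With probability at least $1-\delta$, for all unit vectors $w$ and all $\gamma>0$,*

$$e(w)\ \le\ \hat{\mathbb E}\left(1-\frac{(w\cdot x)_+^2}{\gamma^2}\right)_++\frac1{\gamma^2m}+\epsilon\ \le\ \hat e_\gamma(w)+\frac1{\gamma^2m}+\epsilon .\tag{2}$$

*Moreover, let $t_1\le\dots\le t_m$ be the training margins, and let $n(w)$ be the largest $n$ with $\sum_{i\le n}(t_i)_+^2\le1$. Then*

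$$e(w)\le\frac{n(w)}m+\epsilon.\tag{3}$$

### 2.2 Discussion

Bound (3) has a simple reading. Charge $t^2$ for pushing a positive training margin $t$ down to zero. The true error is at most the training error which can be produced with a budget of 1. Section 3.2 shows that this is optimal for every margin distribution.

As an example, if $\gamma^2m=20$ and $\hat e_\gamma=0.1$, then (2) gives $0.15+\epsilon$.

The grain is small in the following cases, for data in the unit ball.

1. **Kernels and generative models.** Let $x=\Phi(z)$, where $z$ is uniform on the unit sphere of $\mathbb R^n$ and $\Phi$ is $R$-Lipschitz. Then $\|P_F\Phi(z)\|^2$ is $2R$-Lipschitz, and the Poincaré inequality gives $\kappa_m\le1/m+2R/\sqrt{n-1}$. No relation between $m$ and $n$ is needed.
2. **Independent features with any covariance.** Let $x=\Lambda z$, with $\|\Lambda\|_{\rm F}^2\le R$ in Frobenius norm. Suppose $\mathrm{Var}(z^\top Az)\le R\|A\|_{\rm F}^2$ for all symmetric $A$, as for independent standardized coordinates with bounded fourth moments. Let $V$ be spanned by the top $r$ left singular vectors of $\Lambda$. For $F\perp V$, the matrix $\Lambda^\top P_F\Lambda$ has norm at most $R/r$ and trace at most $R$. Hence $\kappa_m\le(1+r)/m+\sqrt{R^3/r}$, which is $O(m^{-1/3})$ for the best $r$.
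3. **Mixtures.** Let $J$ name the component, and let $V$ be the sum of the components' subspaces. A mixture of $k$ distributions of the second kind has $\kappa_m=O((k/m)^{1/3})$. For the first kind, $1/m$ becomes $k/m$.

Some assumption is needed. Here is the missing mass construction behind lower bounds such as [3]. Let

$$x=\big(m^{-1/4},\ \sqrt{1-m^{-1/2}}\;\mathbf e_n\big),$$

where $\mathbf e_n$ is uniform among $\lfloor m/\lambda\rfloor$ basis vectors. A fraction $e^{-\lambda}+o(1)$ of these is unseen. Give weight $m^{1/4}$ to the first coordinate, and cancel it on the unseen coordinates. After normalization we have $\hat e_\gamma=0$ and $1/(\gamma^2m)\to e^{-\lambda}/\lambda$, while the true error tends to $e^{-\lambda}$. This violates (2) for every $\lambda>1$. So $o(m)$ clusters cannot be relaxed to $cm$ clusters for any $c>0$.

The theorem is asymptotic. We do not compute $\kappa_0$, so it is not yet a numerical certificate at a given $m$. Because $\epsilon$ is additive, it also does not replace (1) for error rates which tend rapidly to zero.

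## 3 Main Full Result

Let $\hat\mu_w$ and $\mu_w$ be the distributions of $w\cdot x$ on the sample and under $D$. For distributions $\nu,\mu$ on the line, define

$$T_M(\nu,\mu)=\min\ \mathbb E\min\{(s-t)^2,M\},$$

where the outer minimum is over couplings of $s\sim\nu$ and $t\sim\mu$. As $M\to\infty$, this increases to the squared Wasserstein distance $W_2^2(\nu,\mu)$. The truncation discounts rare examples with huge margins. From now on $w$ need not be a unit vector.

**Theorem 3.1** *For all $B,M\ge1$ and $\epsilon,\delta>0$ there is $\kappa_0>0$ such that $\kappa_m(D)\le\kappa_0$ implies*

$$\Pr_{S\sim D^m}\left(\forall w\text{ with }\|w\|^2\le Bm:\quad T_M(\hat\mu_w,\mu_w)\le\frac{\|w\|^2}m+\epsilon\right)\ge1-\delta .$$

We prove this one loss at a time. Call $\phi:\mathbb R\to\mathbb R$ an *$M$-loss* if $|\phi|\le M$ and $\phi$ is $2M$-Lipschitz. For $\theta\ge0$, its Moreau envelope is

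$$\phi_\theta(t)=\min_{u\in\mathbb R}\{\phi(t+\theta u)+\theta u^2\}.$$

This is again an $M$-loss, the minimum is attained with $|u|\le M$, and $(\phi_\theta)_\tau=\phi_{\theta+\tau}$.

**Proposition 3.2** *Fix $B$ and $M$. Along any sequence of sample sizes $m$, distributions $D$ and $M$-losses $\phi$ with $\kappa_m(D)\to0$,*

$$\mathbb E_S\sup_{\|w\|^2\le Bm}\left[m\,\mathbb E\phi_1(w\cdot x)-\sum_{i=1}^m\phi(w\cdot x_i)-\|w\|^2\right]\le o(m).\tag{4}$$

Sections 4 and 5 prove the proposition.

**Proof of Theorem 3.1.** It suffices to show that the failure probability tends to zero along every sequence with $\kappa_m(D)\to0$.

Changing one example changes the supremum in (4) by at most $2M$. By McDiarmid's inequality and the proposition, it exceeds $\epsilon m/2$ with probability $e^{-\Omega(m)}$, uniformly in $\phi$.

Only the values of $\phi$ at $|t|\le\sqrt{Bm}+M$ matter. On this interval the $M$-losses have a uniform $\epsilon/4$-net of size $e^{O(\sqrt m)}$. So with probability tending to one,

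$$\int\phi_1\,d\mu_w-\int\phi\,d\hat\mu_w\le\frac{\|w\|^2}{m}+\epsilon$$

for all $w$ in the ball and all $M$-losses $\phi$.

Let $c(s,t)=\min\{(s-t)^2,M\}$ and $\phi^c(t)=\inf_s\{\phi(s)+c(s,t)\}$. By Kantorovich duality, $T_M(\hat\mu_w,\mu_w)$ is the supremum of $\int\phi^c\,d\mu_w-\int\phi\,d\hat\mu_w$. It suffices to take $\phi$ of the form $\sup_t\{\psi(t)-c(\cdot,t)\}$, and such a function is an $M$-loss after subtracting a constant. Since $\phi^c\le\phi_1$, the theorem follows. ∎

### 3.1 Proof of Theorem 2.1

**Proof.** The claim (2) is trivial if $\gamma^2m<1$. Otherwise apply Theorem 3.1 to $w/\gamma$ with $B=M=1$, and integrate

$$1[t\le0]\le(1-s_+^2)_++\min\{(s-t)^2,1\}$$

against the optimal coupling. This gives (2).

For (3), suppose $n=n(w)<m$ and take $\gamma=t_{n+1}>0$. Then

$$\sum_{i}\left(1-\frac{(t_i)_+^2}{\gamma^2}\right)_+=n+1-\frac1{\gamma^2}\sum_{i\le n+1}(t_i)_+^2<n+1-\frac1{\gamma^2}.$$

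So $e(w)\le(n+1)/m+\epsilon$. The term $1/m\le\kappa_0$ is absorbed by adjusting $\epsilon$. ∎

### 3.2 Further results

By Theorem 3.1, if $\|w\|^2/m\to B$ then any weak limit $(\nu,\mu)$ of $(\hat\mu_w,\mu_w)$ satisfies $W_2^2(\nu,\mu)\le B$. There is no other constraint.

**Theorem 3.3** *Suppose $W_2^2(\nu,\mu)\le B$. There are distributions $D_m$ with $\kappa_m(D_m)\to0$, and weight vectors $w$ chosen after seeing the sample, such that in probability $\|w\|^2/m\to B$, $\hat\mu_w\to\nu$ and $\mu_w\to\mu$.*

**Proof.** Let $(s,t)$ be an optimal coupling, and let $\bar t$ be $t$ clipped to $[-m^{1/8},m^{1/8}]$. Put

$$x=(m^{-1/4}\bar t,\ \rho\,\mathbf e_n),\qquad\rho^2=1-m^{-1/4},$$

where $n$ is independent and uniform on $\{1,\dots,m^3\}$. Taking $V$ to be the first axis shows that $\kappa_m\le2/m+2/m^2$.

Generate the sample from independent triples $(s_i,t_i,n_i)$, and let

$$w=\Big(m^{1/4},\ \rho^{-1}\sum_i(s_i-t_i)\mathbf e_{n_i}\Big).$$

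The $n_i$ are distinct with probability at least $1-1/m$. In that case the training margins are $s_i+\bar t_i-t_i$. A fresh example has margin $\bar t$ except with probability $m^{-2}$. The law of large numbers gives both limits of distributions, and $\|w\|^2/m\to W_2^2(\nu,\mu)$. Weight on an unused coordinate raises this limit to $B$. ∎

It follows that (3) is exact. Let $\nu$ be a distribution for the rescaled training margins $\sqrt m\,t_i$ of a unit vector, and let $q$ be its quantile function. The right side of (3), without $\epsilon$, tends to

$$e^*(\nu)=\sup\Big\{a\le1:\ \int_0^aq(u)_+^2\,du\le1\Big\}.$$

For $a<e^*(\nu)$, moving the lowest fraction $a$ of $\nu$ to just below zero costs less than 1. Theorem 3.3, with $w$ padded to norm $\sqrt m$, then gives classifiers with margin distribution tending to $\nu$ and true error at least $a-o(1)$.

## 4 PAC-Bayes Implies Gaussian Equivalence

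In this section and in Section 5.1, an example is a random object $\xi$ which determines a cluster $J$ and a vector $x\in\mathbb R^d$ with $\|x\|\le1$. Write

$$p_j=\Pr(J=j)>0,\qquad C_j=\mathbb E[xx^\top\mid J=j],\qquad\Sigma=\mathbb E\,xx^\top .$$

We work along a sequence $m\to\infty$ and assume, for a constant $K$:

- **(A1)** $\|\Sigma\|\le K/m$.
- **(A2)** $k=o(m)$ and $\max_j\|C_j\|=o(1)$.
- **(A3)** $\sup_{\|A\|\le1}\mathbb E|x^\top Ax-\mathrm{tr}\,AC_J|=o(1)$.

Matrix norms are operator norms unless marked. For one cluster, (A3) is the usual condition for the Marchenko–Pastur law [13]. If it holds for real symmetric $A$, it holds for all complex $A$.

The *Gaussian twin* of $x$ is a vector $g$ which, given $\xi$, has law $N(0,C_J)$. Dot products of complex vectors are bilinear.

### 4.1 An Inverse Theorem

For a bounded complex function $a(\xi)$, define

$$U_a(v)=\mathbb E\big[a(\xi)\,e^{iv\cdot x}\,(ix+C_Jv)\big]\in\mathbb C^d .$$

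This measures the failure of Gaussian integration by parts at $v$. By (A1) and Cauchy–Schwarz, every complex function $\alpha(\xi)$ satisfies

$$\|\mathbb E\alpha x\|^2\le\frac Km\,\mathbb E|\alpha|^2,\qquad\max\big\{\|\mathbb E\alpha xx^\top\|,\ \|\mathbb E\alpha C_J\|\big\}\le\frac Km\sup|\alpha|.\tag{5}$$

So on the ball $\|v\|^2\le Bm$,

$$\sqrt m\,\|U_a(v)\|\le R\sup|a|,\qquad R=\sqrt K+K\sqrt B.\tag{6}$$

A general bounded set in $\mathbb C^d$ needs exponentially many points in a net. This set needs far fewer.

**Lemma 4.1** *Fix $B,\eta>0$. The set $\{\sqrt m\,U_a(v):\|v\|^2\le Bm\}$ has an $\eta$-net of size $e^{o(m)}$, uniformly over $|a|\le1$.*

**Proof.** Fix a large $\sigma$. Take the prior $P=N(0,\sigma^2I)$ and the posteriors $Q_v=N(v,\sigma^2I)$. This noise swamps each individual margin. We show that a single draw $\tilde v\sim Q_v$ nevertheless determines $U_a(v)$. The estimate is $U_{\tilde a}(\tilde v)$, where $\tilde a=a\,e^{\sigma^2\|x\|^2/2}$.

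*Bias.* For a standard Gaussian vector $Z$,

$$\mathbb E\,e^{i\sigma Z\cdot x}=e^{-\sigma^2\|x\|^2/2},\qquad\mathbb E\,\sigma Ze^{i\sigma Z\cdot x}=i\sigma^2x\,e^{-\sigma^2\|x\|^2/2}.$$

Therefore

$$\mathbb E_{\tilde v}U_{\tilde a}(\tilde v)=U_a(v)+i\sigma^2\,\mathbb E\big[ae^{iv\cdot x}C_Jx\big].$$

By Cauchy–Schwarz, the last expectation has squared norm at most

$$\|\mathbb E\,C_Jxx^\top C_J\|=\|\mathbb E\,C_J^3\|\le\max_j\|C_j\|^2\,\|\Sigma\|=o(1/m).$$

*Variance.* Put $\alpha=\tilde a\,e^{i\tilde v\cdot x}$, so that $|\alpha|\le e^{\sigma^2/2}$. The Jacobian of $U_{\tilde a}$ at $\tilde v$ is $A_1+iA_2$, where

$$A_1=\mathbb E\big[\alpha(C_J-xx^\top)\big],\qquad A_2=\mathbb E\big[\alpha\,(C_J\tilde v)\,x^\top\big].$$

By (5), $\|A_1\|=O(1/m)$. Applying (A3) to the adjoint $A_1^*$ gives, uniformly in $\tilde v$,

$$\|A_1\|_{\rm F}^2=\mathbb E\big[\alpha\,(\mathrm{tr}\,A_1^*C_J-x^\top A_1^*x)\big]=o(1/m).$$

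Applying (5) to each row of $A_2$ gives

$$\|A_2\|_{\rm F}^2\le e^{\sigma^2}\frac Km\,\mathbb E\|C_J\tilde v\|^2\le e^{\sigma^2}\frac Km\,\max_j\|C_j\|\ \tilde v^\top\Sigma\tilde v .$$

Since $\mathbb E_{\tilde v}\,\tilde v^\top\Sigma\tilde v\le BK+\sigma^2$, this has mean $o(1/m)$. The Gaussian Poincaré inequality bounds the total variance of $U_{\tilde a}(\tilde v)$ by $\sigma^2\,\mathbb E_{\tilde v}\|A_1+iA_2\|_{\rm F}^2=o(1/m)$.

*Counting.* It follows that for large $m$, and every $v$ in the ball, the event

$$\mathcal E_v=\big\{\tilde v:\ \sqrt m\,\|U_{\tilde a}(\tilde v)-U_a(v)\|<\eta/2\big\}$$

has $Q_v(\mathcal E_v)\ge1/2$. By Cauchy–Schwarz,

$$Q_v(\mathcal E_v)^2\le P(\mathcal E_v)\,\mathbb E_P\Big(\frac{dQ_v}{dP}\Big)^2=P(\mathcal E_v)\,e^{\|v\|^2/\sigma^2}.$$

Values $\sqrt m\,U_a(v)$ which are $\eta$-separated have disjoint events. So a maximal separated set, which is an $\eta$-net, has at most $4e^{Bm/\sigma^2}$ points. Since $\sigma$ was arbitrary, the lemma follows. ∎

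The counting step is the Gaussian shift argument used for the dual Sudakov inequality [14, Section 3.3]. In a margin bound the noise must be smaller than the margin. Here it may be arbitrarily large, which is what makes the complexity $o(m)$.

**Lemma 4.2** *(Inverse theorem) Fix $n,B,L,\epsilon$. There is $\eta>0$ with the following property. Let $f(\xi,t)$, for $t\in\mathbb R^n$, be bounded by $L$ and $L$-Lipschitz in $t$. Then there is a list $\mathcal L$ of $e^{o(m)}$ unit vectors, with size bounded uniformly in $f$, such that*

$$\big|\mathbb Ef(\xi,v_1\cdot x,\dots,v_n\cdot x)-\mathbb Ef(\xi,v_1\cdot g,\dots,v_n\cdot g)\big|\le\epsilon$$

*whenever $\|v_l\|^2\le Bm$ and $|v_l\cdot u|\le\eta\sqrt m$ for all $l\le n$ and $u\in\mathcal L$.*

**Proof.** First take $n=1$ and $f=a(\xi)e^{it}$ with $|a|\le1$. Given $v$, let

$$\omega_\theta(j)=\exp\big(-(1-\theta^2)\,v^\top C_jv/2\big).$$

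Differentiating $\mathbb E[a\,\omega_\theta(J)\,e^{i\theta v\cdot x}]$ in $\theta$ gives

$$\mathbb E\big[ae^{iv\cdot x}\big]-\mathbb E\big[ae^{iv\cdot g}\big]=\int_0^1v\cdot U_{a\omega_\theta}(\theta v)\,d\theta.\tag{7}$$

Consider all vectors $\sqrt m\,U_{a\omega}(v')$ with $\omega\in[0,1]^k$ and $\|v'\|^2\le Bm$. By (6) they are $R$-Lipschitz in $\omega$ for the maximum norm. A grid of fixed mesh in $[0,1]^k$ has $e^{O(k)}=e^{o(m)}$ points. So by Lemma 4.1 these vectors have an $\eta$-net of size $e^{o(m)}$, whose points have norm at most $R$.

Let $\mathcal L$ contain the normalized nonzero real and imaginary parts of the net points. If $|v\cdot u|\le\eta\sqrt m$ on $\mathcal L$, the integrand in (7) has modulus at most $(2R+\sqrt B)\eta$. This proves the first case.

Now take a general $f$. By (A1), each $v_l\cdot x$ and each $v_l\cdot g$ has second moment at most $BK$. So both random vectors lie in $[-r,r]^n$ except with probability $nBK/r^2$. Choose a large constant $r$.

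Extend $f(\xi,\cdot)$ from this cube to a periodic function by reflection, and take a Fejér mean. This approximates $f$ uniformly on the cube by a sum $\sum_{\theta\in\Theta}a_\theta(\xi)e^{i\theta\cdot t}$. The sum is bounded by $L$ everywhere, and $|a_\theta|\le L$. The finite set $\Theta$ depends only on $n,r,L$ and the accuracy.

Apply the first case to each $a_\theta/L$ and the vector $\sum_l\theta_lv_l$, with a correspondingly larger $B$. Take the union of the lists. ∎

### 4.2 Equivalence on Pieces

**Theorem 4.3** *Fix $B,C,M,\epsilon>0$. Let $\ell(\xi,\cdot)$ and $\ell'(\xi,\cdot)$ be $M$-losses for every $\xi$. Let $\mathcal W$ be a set of at most $e^{Cm}$ vectors with $\|w\|^2\le Bm$. Then $\mathcal W$ has a partition into $e^{o(m)}$ pieces, uniformly in $\ell,\ell'$ and $\mathcal W$, as follows. Each piece $\mathcal T$ has a center $c$ with $\|w-c\|^2\le Bm$ on $\mathcal T$. With*

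$$\tilde t_w=c\cdot x+(w-c)\cdot g,$$

1. *every $w\in\mathcal T$ satisfies $|\mathbb E\ell'(\xi,w\cdot x)-\mathbb E\ell'(\xi,\tilde t_w)|\le\epsilon$;*
2. *every function $H:\mathcal T\to\mathbb R$ satisfies*
$$\Big|\,\mathbb E\max_{w\in\mathcal T}\Big[H(w)-\sum_i\ell(\xi_i,w\cdot x_i)\Big]-\mathbb E\max_{w\in\mathcal T}\Big[H(w)-\sum_i\ell(\xi_i,\tilde t_{w,i})\Big]\Big|\le4\epsilon m .$$

**Proof.** Let $\beta=C/\epsilon$. Choose a polynomial $\sum_{r=0}^n\pi_rz^r$ which is within $\epsilon$ of $\beta^{-1}\ln z$ on $[e^{-\beta M},e^{\beta M}]$.

For a center $c$, apply Lemma 4.2 to $\ell'(\xi,c\cdot x+t_1)$ and to

$$f_c(\xi,t)=\sum_{r=0}^n\pi_r\prod_{l=1}^re^{-\beta\ell(\xi,\,c\cdot x+t_l)}.$$

Let $\mathcal L_c$ be the union of the two lists and their negatives. Neither $\eta$ nor the bound on $|\mathcal L_c|$ depends on $c$.

*The partition.* We use an energy argument, as in the weak regularity lemma [15]. Given $w$, start at $c=0$. While some $u\in\mathcal L_c$ has $(w-c)\cdot u>\eta\sqrt m$, replace $c$ by $c+\eta\sqrt m\,u$.

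Each move lowers $\|w-c\|^2$ by at least $\eta^2m$, so there are at most $B/\eta^2$ moves. Each move has $e^{o(m)}$ possible outcomes, so only $e^{o(m)}$ centers can be reached. Group the vectors $w$ by their final center.

Within a piece, Lemma 4.2 applies to *every* tuple $(w_1-c,\dots,w_n-c)$. This proves claim 1.

*The comparison.* We use Lindeberg's replacement method, as in [9]. Replace each maximum by the soft maximum $\beta^{-1}\ln\sum_we^{\beta(\cdot)}$. This increases it by between $0$ and $\epsilon m$.

Now change $w\cdot x_i$ to $\tilde t_{w,i}$, one index at a time. Condition on all the other examples, and let $G$ be the Gibbs distribution on $\mathcal T$ formed from all the other terms. Up to a common additive term, we must compare the means of

$$\beta^{-1}\ln\mathbb E_{w\sim G}\,e^{-\beta\ell(\xi,\,w\cdot x)}\qquad\text{and}\qquad\beta^{-1}\ln\mathbb E_{w\sim G}\,e^{-\beta\ell(\xi,\,\tilde t_w)} .$$

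Let $w_1,\dots,w_n$ be independent draws from $G$. The first quantity is within $\epsilon$ of the average of $f_c(\xi,((w_l-c)\cdot x)_l)$ over these draws. The second is within $\epsilon$ of the average of $f_c(\xi,((w_l-c)\cdot g)_l)$. By Lemma 4.2 their means differ by at most $3\epsilon$. Summing over $i$ proves claim 2. ∎

## 5 Gaussian Equivalence Implies Margin Bound

We use one elementary fact twice. If $\phi$ is an $M$-loss, then for all $z,t\in\mathbb R$ and $\theta\ge0$ there is $u\in[-M,M]$ with

$$\phi(z)+2u(z-t)-\theta u^2\ge\phi_\theta(t).\tag{8}$$

Indeed, let $u$ be $(z-t)/\theta$ clipped to $[-M,M]$, or $M\,\mathrm{sign}(z-t)$ if $\theta=0$. Put $z'=t+\theta u$. Then $u(z-z')=M|z-z'|$, so the left side of (8) is at least $\phi(z')+\theta u^2$.

### 5.1 The Bound on One Piece

Assume (A1) and (A2). Write $\tau_j=\mathrm{tr}\,C_j\le1$ and $|v|_j=(v^\top C_jv)^{1/2}$. The next lemma adapts the Gaussian argument of [5, 6] to $o(m)$ clusters.

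**Lemma 5.1** *Fix $B$ and $M$. Let $\phi$ be an $M$-loss and $b(\xi)$ any real function. Let $\|c\|^2\le4Bm$, and let $\mathcal T$ be a finite set on which $\|w-c\|^2\le Bm$. Put $t_w=b(\xi)+(w-c)\cdot g$. Then, uniformly in these choices,*

$$\mathbb E\max_{w\in\mathcal T}\Big[m\,\mathbb E\phi_1(t_w)-\sum_i\phi_{1-\tau_{J_i}}(t_{w,i})-\|w\|^2\Big]\le o(m).$$

The proof uses Gordon's theorem [7] in the following form. Let $X_{a,u}$ and $Y_{a,u}$ be finite centered Gaussian families with $\mathbb EX_{a,u}X_{a',u'}\ge\mathbb EY_{a,u}Y_{a',u'}$, and with equality when $a=a'$. Then for all constants $\lambda_{a,u}$,

$$\mathbb E\max_a\min_u(\lambda_{a,u}+X_{a,u})\le\mathbb E\max_a\min_u(\lambda_{a,u}+Y_{a,u}).$$

It extends to the index sets below by finite approximation and monotone convergence.

**Proof.** Write $v=w-c$ and $b_i=b(\xi_i)$. By (A1), $\sum_jp_j|v|_j^2\le BK$.

Since the losses are $2M$-Lipschitz, the maximum in the lemma equals

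$$\max_{w\in\mathcal T,\ z\in\mathbb R^m}\ \min_{u\in[-M,M]^m}\Big[\lambda_{w,z,u}+2\sum_iu_i\,v\cdot g_i\Big],$$

where

$$\lambda_{w,z,u}=m\,\mathbb E\phi_1(t_w)-\|w\|^2+\sum_i\big[2u_i(b_i-z_i)-\phi_{1-\tau_{J_i}}(z_i)\big].$$

Condition on the $\xi_i$, and let $h_j=(\sum_{i:J_i=j}u_i^2)^{1/2}$. Take independent $\zeta_i,\zeta'_j\sim N(0,1)$ and $g'_j\sim N(0,C_j)$, and define

$$X=\sum_iu_i\,v\cdot g_i+\sum_jh_j|v|_j\zeta'_j,\qquad Y=\sum_iu_i|v|_{J_i}\zeta_i+\sum_jh_j\,v\cdot g'_j .$$

Between the indices $(v,u)$ and $(v',u')$, the covariance of $X$ minus that of $Y$ is

$$\sum_j\Big(h_jh'_j-\sum_{i:J_i=j}u_iu'_i\Big)\Big(|v|_j|v'|_j-v^\top C_jv'\Big).$$

This is nonnegative, and it vanishes when $v=v'$. So Gordon's theorem applies with $a=(w,z)$.

Let $n_j$ be the number of examples in cluster $j$. The second sum in $X$ has absolute value at most $M\sqrt{BK}\,(\sum_jn_j\zeta_j'^2/p_j)^{1/2}$, whose mean is $O(\sqrt{mk})=o(m)$. It therefore suffices to bound $\mathbb E\max_{w,z}\min_u[\lambda+2Y]$.

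Put $t'_i=b_i+|v|_{J_i}\zeta_i$. For the first $\lfloor mp_j\rfloor$ examples in cluster $j$, choose $u_i$ by (8), applied to the loss $\phi_{1-\tau_j}$ with $\theta=\tau_j$. This gives

$$2u_i(t'_i-z_i)-\phi_{1-\tau_j}(z_i)\le-\phi_1(t'_i)-\tau_ju_i^2 .$$

For the remaining examples take $u_i=0$, so that the same inequality holds up to $2M$. Their expected number is at most $\sum_j(\sqrt{mp_j}+1)=o(m)$. With these choices, $h$ lies in the box $|h_j|\le M\sqrt{mp_j}$.

Put $\Gamma_h=\sum_jh_jg'_j$. Since $2w\cdot\Gamma_h-\|w\|^2\le\|\Gamma_h\|^2$, it remains to bound the means of three terms:

$$\sup_w\Big[m\,\mathbb E\phi_1(t_w)-\sum_i\phi_1(t'_i)\Big],\qquad2\sup_h|c\cdot\Gamma_h|,\qquad\sup_h\Big[\|\Gamma_h\|^2-\sum_j\tau_jh_j^2\Big].$$

*First term.* Unconditionally, the $t'_i$ are independent copies of $t_w$. Symmetrization, contraction [14] and Cauchy–Schwarz bound the mean by

$$4M\sqrt{BK}\ \mathbb E\Big(\sum_jp_j^{-1}\Big(\sum_{i:J_i=j}\zeta_i\Big)^2\Big)^{1/2}\le4M\sqrt{BKmk}.$$

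*Second term.* The mean is at most $2M\sum_j\sqrt{mp_j}\,|c|_j\le2M\sqrt{mk\,c^\top\Sigma c}=O(\sqrt{mk})$.

*Third term.* The expression in brackets is a quadratic form $q(h)$. Its bilinear form is maximized over the box at a pair of vertices. By polarization, $\sup q$ is at most twice the maximum of $|q|$ over the $3^k$ points whose coordinates are zero or extreme.

For fixed $h$, the vector $\Gamma_h$ is Gaussian with covariance $\sum_jh_j^2C_j\preceq M^2m\Sigma$. So $q(h)$ is a centered weighted chi-square variable, with weights at most $M^2K$ and total weight at most $M^2m$. Bernstein's inequality and a union bound give mean $O(\sqrt{mk}+k)$.

All three terms are $o(m)$. ∎

### 5.2 The Bound in Any Dimension

Symmetrization and contraction give the following standard estimate. For at most $m$ independent copies $Z_i$ of a random vector $Z$, and a set $\mathcal A$ of vectors of norm at most $r$,

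$$\mathbb E\sup_{a\in\mathcal A}\sum_i|a\cdot Z_i|\le m\sup_{a\in\mathcal A}\mathbb E|a\cdot Z|+2r\sqrt{m\,\mathbb E\|Z\|^2}.\tag{9}$$

**Proof of Proposition 3.2.** Fix a large $K$. In this proof, constants in $O(\cdot)$ depend only on $B$ and $M$, while $o(\cdot)$ is taken at fixed $K$.

*Splitting the space.* Choose $J$ and $V$ witnessing $\kappa_m(D)\to0$. Enlarge $V$ by all eigenvectors of the matrices $\mathbb E[xx^\top\mid J=j]$ with eigenvalue above $\sqrt{k/m}$. These matrices have trace at most 1, so this adds at most $\sqrt{km}=o(m)$ dimensions.

Diagonalize the second moment matrix of $P_{V^\perp}x$, and split $\mathbb R^N$ into three orthogonal parts.

- The *top* part is spanned by $V$ and the eigenvectors with eigenvalue above $K/m$. Its dimension $r$ is at most $2m/K$ for large $m$.
- The *middle* part has the eigenvalues in $[1/(Km),\,K/m]$. Its dimension is at most $Km$.
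- The *low* part is the rest.

The vector $x^{\rm mid}$ satisfies (A1) and (A2), with $\xi=(J,x)$. It also satisfies (A3). Indeed, a symmetric matrix of norm at most 1 on the middle part is a difference of two averages of projections. Each projection is a sum of at most $\lceil K\rceil$ projections of rank at most $m$, to which the definition of the grain applies.

Let $\tau_j=\mathbb E[\|x^{\rm mid}\|^2\mid J=j]$.

*Removing the low part.* On a fresh example, $\mathbb E|w^{\rm low}\cdot x|\le\sqrt{B/K}$. For the sample, define

$$\Delta=\sup_{a\in[-1,1]^m}\ \sum_{i\ne l}a_ia_l\;x_i^{\rm low}\cdot x_l^{\rm low}.$$

We claim that $\mathbb E\Delta\le20m/\sqrt K$. Applying (9) to the unit ball gives

$$\mathbb E\sup_{a}\Big\|\sum_ia_ix_i^{\rm low}\Big\|\le3\sqrt m.$$

The sum over $i\ne l$ is four times the average, over uniformly random sets $I$ of indices, of the sum over $i\in I$, $l\notin I$. Fix $I$ and condition on its examples. Apply (9) to the vectors $Z_l=(x_i^{\rm low}\cdot x_l^{\rm low})_{i\in I}$, for $l\notin I$, with $\mathcal A=[-1,1]^I$. Here

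$$\mathbb E\|Z\|^2\le\frac1K,\qquad\mathbb E|a\cdot Z|\le\frac{\|\sum_{i\in I}a_ix_i^{\rm low}\|}{\sqrt{Km}}.$$

So the expected supremum for this $I$ is at most $3m/\sqrt K+2m/\sqrt K$, proving the claim.

For every $u\in[-M,M]^m$ we now have

$$2\sum_iu_i\,w^{\rm low}\cdot x_i\le\|w^{\rm low}\|^2+\Big\|\sum_iu_ix_i^{\rm low}\Big\|^2\le\|w^{\rm low}\|^2+\sum_i(1-\tau_{J_i})u_i^2+M^2\Delta',$$

where $\Delta'=\Delta+\sum_i\big|\|x_i^{\rm mid}\|^2-\tau_{J_i}\big|$. This uses $\|x^{\rm low}\|^2\le1-\|x^{\rm mid}\|^2$. By (A3), $\mathbb E\Delta'\le20m/\sqrt K+o(m)$.

Let $w'=w^{\rm top}+w^{\rm mid}$. Choose $u_i$ by (8), with $z=w\cdot x_i$, $t=w'\cdot x_i$ and $\theta=1-\tau_{J_i}$. Summing gives

$$\sum_i\phi(w\cdot x_i)+\|w^{\rm low}\|^2\ge\sum_i\phi_{1-\tau_{J_i}}(w'\cdot x_i)-M^2\Delta'.$$

So up to $O(m/\sqrt K)+o(m)$, the left side of (4) is at most the expected supremum of

$$m\,\mathbb E\phi_1(w'\cdot x)-\sum_i\phi_{1-\tau_{J_i}}(w'\cdot x_i)-\|w^{\rm mid}\|^2.\tag{10}$$

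*Discretizing.* In the middle part, take a Euclidean $\sqrt m/K$-net $\mathcal W$ of the ball $\|w\|^2\le Bm$. It has at most $(1+2K\sqrt B)^{Km}$ points. By (A1) and (9), rounding $w^{\rm mid}$ to $\mathcal W$ changes the expected supremum of (10) by $O(m/\sqrt K)$.

In the top part, take a $1/K$-net of the ball in the seminorm $(\mathbb E(w\cdot x)^2)^{1/2}$. Null directions can be ignored. After whitening, the ball is an ellipsoid whose squared semiaxes $a_l^2$ sum to at most $Bm$. Comparing volumes and using the arithmetic-geometric mean inequality, the net has size at most

$$\prod_{l\le r}(2+8K^2a_l^2)^{1/2}\le\Big(2+\frac{8K^2Bm}{r}\Big)^{r/2}\le(2+4BK^3)^{m/K}.$$

By (9) in whitened coordinates, rounding $w^{\rm top}$ to this net changes the expected supremum by $O((m+\sqrt{mr})/K)=O(m/K)$.

*Combining the pieces.* Fix $w^{\rm top}$ in its net. Apply Theorem 4.3 to $x^{\rm mid}$ and $\mathcal W$, with $\epsilon=1/K$ and

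$$\ell(\xi,t)=\phi_{1-\tau_J}(w^{\rm top}\cdot x+t),\qquad\ell'(\xi,t)=\phi_1(w^{\rm top}\cdot x+t).$$

The center $c$ of each piece has $\|c\|^2\le4Bm$. Apply Lemma 5.1 with $b(\xi)=w^{\rm top}\cdot x+c\cdot x^{\rm mid}$. Together these show that the maximum of (10) over one piece has mean at most $5m/K+o(m)$.

Over all choices of $w^{\rm top}$, the number $\mathcal N$ of pieces satisfies $\ln\mathcal N=O(m\ln K/K)+o(m)$. Changing one example changes the maximum over a piece by at most $2M$. By McDiarmid's inequality, the mean of the largest of these maxima exceeds the largest of their means by at most $M\sqrt{2m\ln\mathcal N}$.

Altogether, the left side of (4) is at most $O(m\sqrt{\ln K/K})+o(m)$. Since $K$ was arbitrary, the proposition follows. ∎

### 5.3 Discussion & Open Problems

For data of small grain, both questions of [1] have exact answers. One inequality covers small and large training error, and it cannot be improved for any margin distribution. At nonvanishing error rates, the square root and the logarithm in (1) can be needed only when the grain is bounded away from zero.

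Theorem 4.3 is not specific to classification. It applies to arbitrary bounded Lipschitz losses, arbitrary penalties and nonconvex sets of weights.

Two problems remain. The first is a useful explicit dependence of $\epsilon$ on the grain. This would turn (3) into a practical certificate, since the grain is a property of unlabeled data. The second is the exact bound with no assumption at all, which the example of Section 2.2 shows must be larger.
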